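\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[L0 estimation in nearly linear time]{Sparse and Smooth Estimation in Nearly Linear Time:\\ Global L0 Optimization by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reweighted $\ell_1$ and ridge methods are popular heuristics for $\ell_0$-regularized estimation. We show that they become global optimization methods, for every convex submodular loss, if each weight is updated using the area under the regularization path of its variable. For fixed $\eps$, polylogarithmically many convex problems give a solution whose error is at most $\eps$ times the $\ell_0$ term of an optimal solution. For nonnegative variables they also identify the optimal support, up to a factor $1+\eps$ in the regularization parameter. As a result, $\ell_0$-regularized smooth signal estimation on any weighted graph of size $m$ is solved within $1+\eps$ in time $\tilde O(m/\eps^3)$, with polylogarithmic dependence on the numerical parameters. For the problem with at most $k$ nonzeros, we give an $O(\log k)$-approximation for every positive definite M-matrix and nonnegative data. We rule out a constant ratio under the Small-Set Expansion Hypothesis.

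\smallskip
\noindent\textbf{Keywords} Sparsity, indicator variables, M-matrices, submodularity, reweighted $\ell_1$, Laplacian solvers.
\end{abstract}
\maketitle

\section{Introduction}

Let $y\in\R^n_+$ be noisy measurements of a signal on the vertices of a graph with edge set $E$ and weights $\lambda_{ij}\ge0$. The loss
\[
q(x)=\|y-x\|_2^2+\sum_{\{i,j\}\in E}\lambda_{ij}(x_i-x_j)^2
\]
favors estimates that fit the data and vary slowly. If the signal is also sparse, one would like to solve the regularized problem
\begin{equation}\label{eq:reg}
\min_{x\in\R^n_+}\ q(x)+\mu\|x\|_0
\end{equation}
or the constrained problem
\begin{equation}\label{eq:card}
\min_{x\in\R^n_+}\ q(x)\quad\text{subject to}\quad\|x\|_0\le k .
\end{equation}

Atamt\"urk, G\'omez and Han \cite{AGH} set out to obtain the quality of these estimators at a cost close to that of their $\ell_1$ surrogates. Their iterative conic relaxations have gaps of about one percent or less on time series, but come with no bound on the gap or on the number of iterations. They note that \eqref{eq:reg} is polynomially solvable only by slow general-purpose methods, and that no polynomial algorithm is known for \eqref{eq:card}.

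\subsection*{Contributions and outline}
We show that near-optimal $\ell_0$ regularization costs only polylogarithmically more than convex regularization, on every graph. The method rests on one observation. In a weighted lasso path, the area under the curve of a variable is a valid coefficient for its indicator. We adjust the weights by comparing these areas with the prices of the indicators.

\begin{enumerate}
\item[(i)] For any convex submodular loss, with variables of either sign, $\tilde O(\eps^{-4})$ weighted lasso or ridge problems solve the $\ell_0$-regularized problem within $1+\eps$. For nonnegative variables they also determine the support, up to the same factor in the prices (Theorem~\ref{thm:main}).
\item[(ii)] For \eqref{eq:reg}, $\tilde O(\eps^{-3})$ linear systems suffice. The running time is nearly linear in the size of the graph (Theorem~\ref{thm:linear}).
\item[(iii)] Problem \eqref{eq:card} has a polynomial $O(\log k)$-approximation that respects the cardinality exactly (Theorem~\ref{thm:card}). It is NP-hard, and no constant ratio is possible under the Small-Set Expansion Hypothesis (Proposition~\ref{prop:hard}).
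\end{enumerate}
Section~\ref{sec:back} reviews earlier work. Sections~\ref{sec:main}, \ref{sec:impl} and \ref{sec:card} prove the three results, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $c(S)=\sum_{i\in S}c_i$. Componentwise maxima and minima are denoted by $\vee$ and $\wedge$. A function $h$ on a box is \emph{submodular} if $h(x\vee\bar x)+h(x\wedge\bar x)\le h(x)+h(\bar x)$ for all $x,\bar x$. The notation $\tilde O$ hides powers of the logarithms of $n$, $1/\eps$ and the numerical parameters.

\section{Background}\label{sec:back}

\subsection{L1-norm approximations and reweighting}
Reweighted $\ell_1$ minimization \cite{CWB} and the adaptive ridge \cite{FN} compute new weights from the current estimate. They need only a convex solver, but they are local methods and may stop far from the $\ell_0$ optimum.

\subsection{Convexification and special graphs}
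The relaxations of \cite{AGH} convexify pairwise terms. Liu et al.\ \cite{LAGK} give an exact semidefinite formulation of \eqref{eq:reg}. It has a dense matrix variable and exponentially many inequalities. Dynamic programming solves the problem on trees \cite{Btree}, and on graphs of small treewidth under further assumptions \cite{Bgraph}.

\subsection{Submodular minimization and discretization}
Problem \eqref{eq:reg} reduces to minimizing a submodular set function \cite{AG}, and so does its extension to convex submodular losses \cite{HGP}. Each evaluation of the set function is a convex problem. Even for an additive error of $\eps$ times the range of the function, the method of \cite{ALS} uses $\tilde O(n/\eps^2)$ evaluations. For \eqref{eq:reg} this gives at least quadratic time.

One can instead discretize $x$ \cite{AHO,Bach}. Combined with almost-linear maximum flow \cite{CKL}, this is fast when the weighted degrees and $\|y\|_\infty^2/\mu$ are bounded, but its cost grows polynomially in these quantities. To our knowledge, no earlier method avoids both this dependence and the extra factor $n$.

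\subsection{Sources of the techniques}
Lemma~\ref{lem:basic}(a) is the monotonicity theorem of Topkis \cite{Top}. Proposition~\ref{prop:valid} is a continuous form of the greedy inequality for submodular functions; see \cite{Bach}. The update rule, its invariant, and the choice of a lightly populated band of weights are adapted from the proportional allocation algorithm for bipartite matching \cite{AZM}.

Section~\ref{sec:card} uses the classical comparison between capacity and covers by balls, and a rounding scheme for partial covering \cite{AS,IV}. The closest approximation result is the logarithmic ratio for the spectral profile of a graph \cite{RST}, where the size of the set is controlled only approximately. Lin, Mirrokni and Woodruff \cite{LMW} use regularized Laplacians and small-set expansion to prove hardness for sparse least squares, and our reduction is of the same kind.

\section{Reweighting along regularization paths}\label{sec:main}

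Consider the problem
\begin{equation}\label{eq:gen}
\min_{x\in X}\ h(x)+c(\supp x),
\end{equation}
where $X\subseteq[-1,1]^n$ is a closed box containing $0$ and $h$ is convex and submodular. We assume that, for some $U\ge2$,
\[
|h(x)-h(\bar x)|\le U\|x-\bar x\|_1,\qquad 1\le c_i\le U .
\]
Any instance with a bounded box, a Lipschitz loss and positive prices can be scaled to this form. Examples are convex quadratics with an M-matrix and an arbitrary linear term, and sums of convex functions of $x_i$ and $x_i-x_j$, such as Huber and total variation terms.

\subsection{Valid inequalities from path areas}
We penalize positive and negative parts separately. An \emph{item} is a pair $j=(i,\sigma_j)$ in $J=[n]\times\{\pm1\}$. Let
\[
x_{[j]}=\max\{\sigma_jx_i,0\},\qquad c_j=c_i,\qquad J(x)=\{j:x_{[j]}>0\},
\]
and let $\sigma=(\sigma_j)_{j\in J}$. If $X\subseteq\R^n_+$, the negative items play no role and we identify $(i,+1)$ with $i$.

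Fix $p=2$ (ridge), or $p=1$ (lasso) if $h$ is strictly convex. For log-weights $\theta\in\R^J$, the convex problem
\begin{equation}\label{eq:sub}
W(\theta)=\min_{x\in X}\ h(x)+\sum_{j\in J}e^{\theta_j}x_{[j]}^p
\end{equation}
has a unique minimizer $x(\theta)$. Let $a_j(\theta)=e^{\theta_j}x_{[j]}(\theta)^p$. Write $\theta\preceq\bar\theta$ if $\sigma_j\theta_j\le\sigma_j\bar\theta_j$ for all $j$.

\begin{lemma}\label{lem:basic}
\emph{(a)} If $\theta\preceq\bar\theta$, then $x(\theta)\ge x(\bar\theta)$.

\emph{(b)} $W$ is continuously differentiable and $\partial_jW=a_j$.

\emph{(c)} $x_{[j]}(\theta)\le Ue^{-\theta_j}$ and $a_j(\theta)\le U^2e^{-|\theta_j|}$.
\end{lemma}
\begin{proof}
(a) Let $H,\bar H$ be the two objectives and $x,\bar x$ their minimizers. Since $H$ is submodular and $\bar H-H$ is nondecreasing,
\[
H(x\vee\bar x)+\bar H(x\wedge\bar x)\le H(x)+\bar H(\bar x).
\]
Thus $x\wedge\bar x$ minimizes $\bar H$, so it equals $\bar x$.

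(b) This is Danskin's theorem, as the minimizer is unique.

(c) Suppose $r=x_{[j]}(\theta)>0$. Setting this coordinate to zero cannot improve the objective, so $e^{\theta_j}r^2\le a_j(\theta)\le Ur$. Hence $r\le Ue^{-\theta_j}$ and $a_j(\theta)\le U^2e^{-\theta_j}$. Also $a_j(\theta)\le e^{\theta_j}$.
\end{proof}

The \emph{path} through $\theta$ is the curve $s\mapsto x(\theta+s\sigma)$. For nonnegative variables it is the usual regularization path, along which all weights are multiplied by $e^s$. Define
\[
A_j^{\downarrow}(\theta)=\int_0^\infty a_j(\theta-s\sigma_j\sigma)\,ds,\qquad
A_j^{\uparrow}(\theta)=\int_0^\infty a_j(\theta+s\sigma_j\sigma)\,ds .
\]
These integrals cover the parts of the path on which the weight of $j$ is lower and higher than at $\theta$. Their sum
\[
A_j(\theta)=\int_\R a_j(\theta+s\sigma)\,ds
\]
is the \emph{area} of $j$, and it depends only on the path. For $p=1$ it is the area under the graph of $x_{[j]}$ plotted against its own weight.

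\begin{proposition}\label{prop:valid}
Let $P,Z\subseteq J$ be disjoint, and let $x\in X$ satisfy $x_{[j]}=0$ for all $j\in Z$. Then, for every $\theta$,
\begin{equation}\label{eq:valid}
h(x)+\sum_{j\notin P\cup Z}e^{\theta_j}x_{[j]}^p\ \ge\ W(\theta)-\sum_{j\in P}A^\downarrow_j(\theta)+\sum_{j\in Z}A^\uparrow_j(\theta).
\end{equation}
\end{proposition}
\begin{proof}
Fix $\rho>0$. Let $r_j=-\sigma_j\rho$ on $P$, $r_j=\sigma_j\rho$ on $Z$, and $r_j=0$ otherwise. For $s\in[-\rho,\rho]$ define $\gamma_j(s)=\theta_j+\sigma_j\min\{s,r_j\}$. Then $\gamma(s)\preceq\theta+s\sigma$, with equality in coordinate $j$ when $s<r_j$. For such $j$, Lemma~\ref{lem:basic}(a) gives $\sigma_ja_j(\gamma(s))\ge\sigma_ja_j(\theta+s\sigma)$. By Lemma~\ref{lem:basic}(b),
\begin{align*}
W(\gamma(\rho))-W(\theta-\rho\sigma)&\ge\sum_j\sigma_j\int_{-\rho}^{r_j}a_j(\theta+s\sigma)\,ds,\\
W(\theta)-W(\theta-\rho\sigma)&=\sum_j\sigma_j\int_{-\rho}^{0}a_j(\theta+s\sigma)\,ds .
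\end{align*}
Subtracting, we obtain
\[
W(\gamma(\rho))\ge W(\theta)+\sum_j\sigma_j\int_0^{r_j}a_j(\theta+s\sigma)\,ds .
\]
As $\rho\to\infty$, the right side tends to that of \eqref{eq:valid}. Using $x$ as a feasible point shows that $W(\gamma(\rho))$ is at most the left side of \eqref{eq:valid} plus $\sum_{j\in P}e^{\theta_j-\rho}$, and this sum tends to zero.
\end{proof}

If $X\subseteq\R^n_+$, integration along the path gives
\[
W(\theta)=\min_Xh+\sum_iA_i^\downarrow(\theta),\qquad h(0)=\min_Xh+\sum_iA_i(\theta).
\]
Taking $P=\supp x$ and $Z=[n]\setminus P$ therefore yields a linear inequality in the indicator vector $z$ of $\supp x$:
\begin{equation}\label{eq:cut}
h(x)\ \ge\ \min_Xh+\sum_{i=1}^nA_i(\theta)(1-z_i).
\end{equation}
In particular, $\mathrm{LB}=\min_Xh+\sum_i\min\{A_i(\theta),c_i\}$ is a lower bound for \eqref{eq:gen}.

\begin{example}
Consider Example 1 of \cite{AGH}, without rescaling. It has $X=[0,1]^2$, prices $0.5$, and
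\[
h(x)=(0.4-x_1)^2+(1-x_2)^2+0.5(x_1-x_2)^2 .
\]
The perspective and pairwise relaxations are both fractional. Here $\min h=0.09$. The lasso path with weights proportional to $(1,\omega)$, $0<\omega\le1$, has $A_1=1.21/(3+\omega)$ and $A_2=1.07-A_1$. Equal weights give $\mathrm{LB}=0.8925$. Since $A_1<0.5<A_2$, the algorithm below raises the first weight and lowers the second. Then $\omega\to0$, and $\mathrm{LB}$ tends to $0.9933\ldots$, the value of the optimal solution $(0,2/3)$.\hfill$\qed$
\end{example}

\subsection{The algorithm}
For $0<\eps\le1$ let
\begin{gather*}
\tau=\frac{\eps}{20},\qquad B=\ln\frac{400nU^2}{\eps},\qquad \delta=U^2e^{-B}=\frac{\eps}{400n},\\
K=\Big\lceil\frac{\ln(nU)}{\tau}\Big\rceil+1,\qquad N=\Big\lfloor\frac{(2K+1)B}{\tau}\Big\rfloor+1 .
\end{gather*}
Note that $e^{8\tau}\le1+\eps/2$. An item $j$ is \emph{light} at $\theta$ if $\theta_j<-B$, and \emph{heavy} if $\theta_j\ge B$. An estimate $\tilde A_j$ of $A_j$ is \emph{accurate} if
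\[
e^{-\tau/2}A_j-\tau/3\ \le\ \tilde A_j\ \le\ e^{\tau/2}A_j+\tau/3 .
\]

\medskip\noindent\texttt{Path reweighting algorithm}:
\begin{enumerate}
\item[1.] Set $v=0\in\R^J$.
\item[2.] Repeat $N$ times. Compute accurate estimates $\tilde A_j$ of all areas $A_j(v)$. Then, for every $j$, \emph{raise} $v_j$ by $\tau$ if $\tilde A_j<e^{4\tau}c_j$, and \emph{lower} it by $\tau$ otherwise.
\item[3.] Choose an integer $|\ell|\le K$ such that, at $\theta=v+2B\ell\sigma$, the total price of the non-heavy items is at most $e^\tau$ times that of the light items. Obtain $\tilde x$ from $x(\theta)$ by zeroing the coordinates of the heavy items of $J(x(\theta))$.
\item[4.] Return $\hat x$, the better of $\tilde x$ and $0$, and $\hat S=\{i:v_{(i,+1)}<0\}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
The algorithm can be carried out by solving $O(\eps^{-4}B^4)$ problems \eqref{eq:sub}, in $O(\eps^{-2}B^2)$ rounds of independent problems. Its output has the following properties.
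\begin{enumerate}
\item[(i)] For every $x\in X$,
\[
h(\hat x)+c(\supp\hat x)\le h(x)+(1+\eps)\,c(\supp x).
\]
\item[(ii)] Suppose $X\subseteq\R^n_+$. If $x^{\rm hi}$ and $x^{\rm lo}$ are any optimal solutions of \eqref{eq:gen} with prices $(1+\eps)c$ and $c/(1+\eps)$, then
\[
\supp x^{\rm hi}\subseteq\hat S\subseteq\supp x^{\rm lo}.
\]
\end{enumerate}
\end{theorem}

If $h\ge0$, part (i) gives a $(1+\eps)$-approximation. With equal prices, it also shows that no vector with at most $\|\hat x\|_0/(1+\eps)$ nonzeros has smaller loss than $\hat x$. By part (ii), $\hat S$ is the exact optimal support whenever one support is optimal at both perturbed prices.

\subsection{Analysis}
We first estimate the areas. For a step $0<g\le1$ let
\begin{equation}\label{eq:quad}
\tilde A_j=g\sum_{s\in g\Z:\ |v_j+\sigma_js|\le B}a_j(v+s\sigma).
\end{equation}
By Lemma~\ref{lem:basic}(c), the omitted points of $g\Z$ would contribute at most
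\begin{equation}\label{eq:tail}
\frac{2\delta g}{1-e^{-g}}\le4\delta\le\frac{\tau}{5}.
\end{equation}

\begin{lemma}\label{lem:riemann}
For $g=\tau/2$, the estimates \eqref{eq:quad} are accurate.
\end{lemma}
\begin{proof}
Suppose $\sigma_j=1$, and write $a(s)=a_j(v+s\sigma)$. The function $e^{-s}a(s)$ is nonincreasing, so $\int_s^{s+g}a\le ge^ga(s)$ and $\int_{s-g}^sa\ge ge^{-g}a(s)$. Hence $g\sum_{s\in g\Z}a(s)$ lies between $e^{-g}A_j$ and $e^gA_j$. Now use \eqref{eq:tail}. For $\sigma_j=-1$, replace $s$ by $-s$.
\end{proof}

Next we show that an area that has crossed its price stays close to it.

\begin{lemma}\label{lem:inv}
At the end of step 2, $A_j(v)\le e^{7\tau}c_j$ if $v_j>-N\tau$, and $A_j(v)\ge e^{\tau}c_j$ if $v_j<N\tau$.
\end{lemma}
\begin{proof}
Consider a round that changes $v$ to $\bar v$. Let
\[
I_j(v)=e^{-v_j}A_j(v)=\int_\R e^{\sigma_js}x_{[j]}(v+s\sigma)^p\,ds .
\]
Since $v-\tau\sigma\preceq\bar v\preceq v+\tau\sigma$, Lemma~\ref{lem:basic}(a) places $I_j(\bar v)$ between $I_j(v-\tau\sigma)$ and $I_j(v+\tau\sigma)$. A shift of $s$ shows that these two numbers are $e^{\pm\tau}I_j(v)$. Thus the round multiplies $A_j$ by a factor in $[1,e^{2\tau}]$ if $j$ is raised, and in $[e^{-2\tau},1]$ if $j$ is lowered.

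By accuracy and $c_j\ge1$, item $j$ is raised only if $A_j\le e^{5\tau}c_j$, and lowered only if $A_j\ge e^{3\tau}c_j$. If $v_j>-N\tau$ at the end, then $j$ was raised at least once. After its last raise $A_j\le e^{7\tau}c_j$, and later rounds do not increase $A_j$. The other bound is symmetric.
\end{proof}

Let $v$ be the final vector and $\theta=v+s\sigma$ with $|s|\le2KB$. Since $N\tau>(2K+1)B$, Lemmas~\ref{lem:basic}(c) and \ref{lem:inv} give
\begin{equation}\label{eq:classes}
\begin{aligned}
&A_j^\downarrow(\theta)\le\delta,\quad A_j^\uparrow(\theta)\ge e^\tau c_j-\delta&&\text{if $j$ is light},\\
&A_j^\downarrow(\theta)\le e^{7\tau}c_j&&\text{if $j$ is not light},\\
&Ux_{[j]}(\theta)\le\delta&&\text{if $j$ is heavy}.
\end{aligned}
\end{equation}

Call two consecutive terms of a sequence a \emph{jump} if the larger exceeds $e^\tau$ times the smaller. A monotone sequence has at most $K-1$ jumps if its values lie in $[1,nU]$, and at most $K$ if the value $0$ is also allowed.

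\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round uses the points $s\in(\tau/2)\Z$ with $|s|\le N\tau+B$. There are $O(N)$ of them, and $N=O(\eps^{-2}B^2)$. This proves the complexity bounds.

\smallskip\noindent\textit{Step 3 is possible.}
Let $C^+_\ell$ and $C^-_\ell$ be the prices of the positive and the negative light items at $v+2B\ell\sigma$. Both sequences are monotone. The non-heavy items at this point have price $C^+_{\ell-1}+C^-_{\ell+1}$. Jumps exclude at most $2K$ of the $2K+1$ values of $\ell$, and any remaining value is suitable.

\smallskip\noindent\textit{Part (i).}
Let $F$ be the set of light items at the point $\theta$ chosen in step 3. No item of $J(\tilde x)$ is heavy, so by \eqref{eq:classes},
\[
h(\tilde x)+c(\supp\tilde x)\le W(\theta)+n\delta+e^\tau c(F).
\]
For $P\subseteq J$ let $\Psi(P)$ be the right side of \eqref{eq:valid} with $Z=J\setminus P$. Again by \eqref{eq:classes},
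\begin{align*}
\Psi(P)&\ge W(\theta)+e^\tau c(F\setminus P)-e^{7\tau}c(P\setminus F)-2n\delta\\
&\ge W(\theta)+e^\tau c(F)-e^{7\tau}c(P)-2n\delta .
\end{align*}
If $P\neq\emptyset$, then $c(P)\ge1$, and therefore
\begin{equation}\label{eq:key}
\begin{aligned}
h(\tilde x)+c(\supp\tilde x)&\le\Psi(P)+e^{7\tau}c(P)+3n\delta\\
&\le\Psi(P)+(1+\eps)c(P).
\end{aligned}
\end{equation}
For $x\ne0$ take $P=J(x)$, so that $\Psi(P)\le h(x)$ by Proposition~\ref{prop:valid}. Step 4 covers $x=0$.

\smallskip\noindent\textit{Part (ii), first inclusion.}
Let $x=x^{\rm hi}$ and $P=\supp x$, and suppose that $v_i\ge0$ for some $i\in P$. The numbers $C_\ell=c(\{i\in P:v_i\ge-2B\ell\})$, $0\le\ell\le K$, are then at least $1$. Hence $C_{\ell+1}\le e^\tau C_\ell$ for some $\ell<K$.

Let $\theta=v+(2\ell+1)B\sigma$ and $\bar x=x(\theta)$. The heavy items of $P$ have price $C_\ell$, and its non-light items have price $C_{\ell+1}$. Apply \eqref{eq:valid} with $Z=\emptyset$ to $x\vee\bar x$, which agrees with $\bar x$ outside $P$. This gives $h(x\vee\bar x)\ge h(\bar x)-\sum_{i\in P}A^\downarrow_i(\theta)$. By submodularity and \eqref{eq:classes},
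\[
h(x\wedge\bar x)\le h(x)+e^{8\tau}C_\ell+n\delta .
\]
Now zero the heavy coordinates of $x\wedge\bar x$. With prices $(1+\eps)c$, the value of the resulting point minus that of $x$ is at most
\[
(e^{8\tau}-1-\eps)C_\ell+2n\delta\le-\eps/2+2n\delta<0,
\]
which contradicts the optimality of $x$.

\smallskip\noindent\textit{Part (ii), second inclusion.}
Let $x=x^{\rm lo}$ and $Z=[n]\setminus\supp x$, and suppose that $v_i<0$ for some $i\in Z$. Let $C_\ell=c(\{i\in Z:v_i<2B\ell\})\ge1$, and choose $0\le\ell<K$ with $C_{\ell+1}\le e^\tau C_\ell$.

Let $\theta=v-(2\ell+1)B\sigma$ and $\bar x=x(\theta)$. The light items of $Z$ have price $C_\ell$, and its non-heavy items have price $C_{\ell+1}$. Apply \eqref{eq:valid} with $P=\emptyset$ to $x\wedge\bar x\le\bar x$. This gives $h(x\wedge\bar x)\ge h(\bar x)+\sum_{i\in Z}A^\uparrow_i(\theta)$, and hence
\[
h(x\vee\bar x)\le h(x)-e^\tau C_\ell+n\delta .
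\]
Zero the heavy coordinates of $x\vee\bar x$ that lie in $Z$. With prices $c/(1+\eps)$, the value of the resulting point minus that of $x$ is at most
\[
-e^\tau C_\ell+\frac{e^\tau C_\ell}{1+\eps}+2n\delta\le-\eps/2+2n\delta<0,
\]
again a contradiction.
\end{proof}

\begin{remark}
Suppose $X\subseteq\R^n_+$. The single inequality \eqref{eq:cut} at the final weights closes the gap up to $\eps$:
\[
h(\hat x)+c(\supp\hat x)\le\mathrm{LB}+\eps\,(\mathrm{LB}-\min_Xh).
\]
Indeed, $P=\{i:A_i>c_i\}$ satisfies $\Psi(P)+c(P)=\mathrm{LB}$ and $c(P)\le\mathrm{LB}-\min_Xh$. If $P\neq\emptyset$, apply \eqref{eq:key}. If $P=\emptyset$, then $\mathrm{LB}=h(0)$.
\end{remark}

\begin{remark}
Part (ii) is a safe screening rule. Two runs, with prices $(1+\eps)c$ and $c/(1+\eps)$, return a subset and a superset of every optimal support for $c$. A variable remains undecided only if its optimal indicator changes between the prices $(1+\eps)^{-2}c$ and $(1+\eps)^2c$.
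\end{remark}

\section{Implementation via Laplacian solvers}\label{sec:impl}

We return to \eqref{eq:reg}, with $\mu>0$ and the data scaled so that $y\in[0,1]^n$. Let $L$ be the weighted Laplacian, $\Delta$ the largest weighted degree, and $m=n+|E|$. Truncating $x$ at $1$ improves the objective, so \eqref{eq:reg} is an instance of \eqref{eq:gen} with
\[
X=[0,1]^n,\qquad h=q/\mu,\qquad c=\one,\qquad U=2+(2+2\Delta)/\mu .
\]

We use two known results. First, let $M\succ0$ be symmetric and diagonally dominant with $O(m)$ nonzeros. A randomized algorithm solves $Mx=y$ to relative error $\rho$ in the norm $\sqrt{x'Mx}$ with $\tilde O(m\log(1/\rho))$ arithmetic operations \cite{ST}.

Second, let $a$ be analytic in the strip $|\operatorname{Im}s|<\alpha$ and tend to zero uniformly there as $|s|\to\infty$. Suppose that the integral of $|a|$ on each horizontal line of the strip is at most $\Gamma$. Then \cite[Theorem 5.1]{TW}
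\begin{equation}\label{eq:trap}
\Big|g\sum_{s\in g\Z}a(s)-\int_\R a\Big|\le\frac{2\Gamma}{e^{2\pi\alpha/g}-1}.
\end{equation}

\begin{theorem}\label{thm:linear}
For problem \eqref{eq:reg} on any weighted graph, both guarantees of Theorem~\ref{thm:main} are obtained from approximate solutions of $O(\eps^{-3}B^5)$ symmetric diagonally dominant linear systems. With high probability, this takes $\tilde O(m/\eps^3)$ arithmetic operations.
\end{theorem}
\begin{proof}
If $\mu>2n$, return $\hat x=0$ and $\hat S=\emptyset$. Otherwise take $p=2$. The matrix $M(\theta)=I+L+\mu\diag(e^\theta)$ has a nonnegative inverse, and $M(\theta)\one\ge y$. Thus $M(\theta)^{-1}y$ lies in $X$ and equals $x(\theta)$.

\smallskip\noindent\textit{Quadrature.}
For complex $s$ with $|\operatorname{Im}s|<\pi/3$, the Hermitian part of $M(v+s\one)$ is at least $I$. Hence $x=M(v+s\one)^{-1}y$ is analytic in $s$, and $\|x\|_2\le\sqrt n$. Row $i$ of the system gives
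\[
\mu|e^{v_i+s}x_i|=|y_i-x_i-(Lx)_i|\le(2+2\Delta)\sqrt n .
\]
The two bounds imply $|e^{v_i+s}x_i^2|\le nU^2e^{-|v_i+\operatorname{Re}s|}$. Use \eqref{eq:quad} with $g=1/B$. By \eqref{eq:trap} with $\Gamma=2nU^2$, the untruncated sum is within $e^{-B}\le\tau/80$ of $A_i$. A round now needs $O(B(N\tau+B))=O(B^3/\eps)$ systems, so the total is $O(B^5/\eps^3)$.

\smallskip\noindent\textit{Inexact solutions.}
It suffices to compute a point of $X$ within $e^{-3B}$ of each $x(\theta)$ in the maximum norm. This changes \eqref{eq:quad} by at most $2(2B+1)e^{-2B}\le\tau/80$. Together with \eqref{eq:tail}, the total error is below $\tau/3$, so the estimates are accurate. In step 3 the error adds at most $n\delta$ to $h(\tilde x)$, and \eqref{eq:key} remains true with $4n\delta$ in place of $3n\delta$.

\smallskip\noindent\textit{Bounded weights.}
Before solving a system, clip its log-weights to $[-8B,8B]$. Let $H,\bar H$ be the objectives of \eqref{eq:sub} before and after clipping, with minimizers $x,\bar x$. Then $\bar H(x)\le H(x)+ne^{-8B}$. Zeroing the coordinates of $\bar x$ with $\theta_i>8B$ and using Lemma~\ref{lem:basic}(c) gives $H(x)\le\bar H(\bar x)+nU^2e^{-8B}$. By strong convexity,
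\[
\|x-\bar x\|_2^2\le\mu\big(\bar H(x)-\bar H(\bar x)\big)\le4n^2U^2e^{-8B}\le e^{-6B}/4 .
\]
Finally, $M\succeq I$ and $y'M^{-1}y\le n$. So the relative error $\rho=e^{-3B}/(2\sqrt n)$ is sufficient for the linear solver.
\end{proof}

\section{The cardinality-constrained problem}\label{sec:card}

Problem \eqref{eq:card} needs a different idea. Take a connected graph with $y=\one$, $n=k+1$ and weights tending to infinity. The optimal value tends to $k+1$. However, mixing $x=\one$ and $x=0$ in proportion $k:1$ meets the constraint on average, at cost $1$. So even the exact convex hull, intersected with the cardinality constraint, can be off by a factor close to $k+1$.

Let $Q$ be any symmetric positive definite M-matrix, let $b\ge0$, and put $G=Q^{-1}\ge0$ and $x^*=Gb$. Define
\[
q_0(x)=(x-x^*)'Q(x-x^*),\qquad \mathrm{OPT}=\min\{q_0(x):x\ge0,\ \|x\|_0\le k\}.
\]
For $Q=I+L$ and $b=y$, the loss $q$ equals $q_0$ plus a nonnegative constant. Any ratio for $q_0$ therefore holds for \eqref{eq:card}.

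\begin{theorem}\label{thm:card}
For rational data and $k\ge1$, one can find in polynomial time a vector $x\ge0$ with $\|x\|_0\le k$ and $q_0(x)\le(8\ln(2k)+4)\,\mathrm{OPT}$.
\end{theorem}

\subsection{Covering by level sets}
The inverse of each irreducible block of $Q$ is positive, so $x^*$ vanishes only on whole blocks. We set $x=0$ on these blocks and delete them. After a diagonal scaling, $x^*=\one$. Let $f(T)=\min\{q_0(x):x_T=0\}$.

\begin{lemma}\label{lem:cap}
The minimizer defining $f(T)$ is nonnegative, and
\[
f(T)=\min\{\one'\nu:\ \nu\ge0,\ (G\nu)_T\ge\one\}.
\]
This minimum is attained by a vector $\nu$ that is supported on $T$ and satisfies $G\nu\le\one$.
\end{lemma}
\begin{proof}
With $S=[n]\setminus T$, the minimizer is $x_S=Q_{SS}^{-1}b_S\ge0$. Let $u=\one-x$ and $\nu=Qu=b-Qx$. Then $\nu_S=0$, $\nu_T\ge0$, $G\nu=u\le\one$ and $u_T=\one$. Thus $f(T)=u'\nu=\one'\nu$. Any feasible $\bar\nu$ satisfies $\one'\nu\le\nu'G\bar\nu=u'\bar\nu\le\one'\bar\nu$.
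\end{proof}

It follows that $f$ is nondecreasing. Also, $f(T)\le\sum_R\xi_Rf(R)$ for every \emph{fractional cover} $\xi\ge0$ of $T$, meaning that $\sum_{R\ni j}\xi_R\ge1$ for all $j\in T$. Let $\mathcal R$ be the family of nonempty level sets
\[
R_{i,t}=\{j:G_{ij}\ge t\},\qquad t>0 .
\]
It has at most $n^2$ members, and $f(R_{i,t})\le1/t$ by the lemma.

\begin{proposition}\label{prop:cover}
Let $T\ne\emptyset$ and $\phi=f(T)$. There is a fractional cover $\xi$ of $T$ by sets $R\in\mathcal R$ with $f(R)\le2\phi$, such that $\sum_R\xi_Rf(R)\le2\phi\ln(2|T|)$.
\end{proposition}
\begin{proof}
Take $\nu$ from Lemma~\ref{lem:cap}. For each $i$ with $\nu_i>0$, give $R_{i,t}$ the weight $2\nu_i\,dt$ for $1/(2\phi)\le t\le1/\nu_i$. Since $G\nu\le\one$, we have $G_{ij}\le1/\nu_i$. Each $j\in T$ is therefore covered with weight at least
\[
2\sum_i\nu_i\Big(G_{ij}-\frac1{2\phi}\Big)=1 .
\]
The cost is at most $2\sum_i\nu_i\ln(2\phi/\nu_i)\le2\phi\ln(2|T|)$, by Jensen's inequality.
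\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
We look for a set of at least $n-k$ zeros on which $f$ is small. First solve the linear program
\[
\min\{\one'\nu:\ \nu\ge0,\ \zeta\le G\nu,\ 0\le\zeta\le\one,\ \one'\zeta\ge n-k\}.
\]
By Lemma~\ref{lem:cap}, its value is at most $\mathrm{OPT}$, and $T_1=\{j:\zeta_j\ge1/2\}$ has $f(T_1)\le2\,\mathrm{OPT}$. The complement $S$ of $T_1$ has at most $2k$ elements. Let $r=|S|-k\le k$. If $r\le0$, we are done. Otherwise it suffices to find $r$ more zeros in $S$.

For each $\beta\in\{f(R):R\in\mathcal R\}$, solve the linear program
\begin{align*}
\mathrm{LP}_\beta=\min\ &\sum_{R}f(R)\xi_R\\
\text{s.t. }&0\le\zeta_j\le1,\quad\zeta_j\le\sum_{R\ni j}\xi_R\quad(j\in S),\qquad\zeta(S)\ge r,\quad\xi\ge0,
\end{align*}
where $R$ ranges over the members of $\mathcal R$ with $f(R)\le\beta$. An optimal zero set contains an $r$-subset $T$ of $S$, and $f(T)\le\mathrm{OPT}$. By Proposition~\ref{prop:cover}, some $\beta\le2\,\mathrm{OPT}$ has $\mathrm{LP}_\beta\le2\ln(2k)\,\mathrm{OPT}$.

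We round an optimal solution $(\xi,\zeta)$ of each feasible program. The set $T_2=\{j\in S:\zeta_j\ge1/2\}$ is fractionally covered by $2\xi$, so $f(T_2)\le2\,\mathrm{LP}_\beta$. Let $\pi_R=\min\{1,2\xi_R\}$. Then
\[
\Phi(\pi):=\sum_{j\in S\setminus T_2}\Big(1-\prod_{R\ni j}(1-\pi_R)\Big)\ge\sum_{j\in S\setminus T_2}(1-e^{-2\zeta_j})\ge\zeta(S\setminus T_2).
\]
The function $\Phi$ is multilinear with nonpositive mixed second derivatives. It is therefore convex along a line that changes two coordinates and preserves $\sum_Rf(R)\pi_R$. While two coordinates are fractional, move along this line to its better endpoint in the unit cube. At the end, round up the one coordinate that may remain fractional.

The union $T_3$ of the chosen sets has $f(T_3)\le2\,\mathrm{LP}_\beta+\beta$, and it contains at least $\zeta(S\setminus T_2)$ elements of $S\setminus T_2$. Thus $T_1\cup T_2\cup T_3$ has at least $n-k$ elements. Its cost is at most $2\,\mathrm{OPT}+4\,\mathrm{LP}_\beta+\beta$. The best result over all $\beta$ gives the stated ratio.
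\end{proof}

\subsection{Hardness}
The Small-Set Expansion Hypothesis \cite{RS} states that for every $\eta>0$ there is an $\alpha>0$ for which the following is NP-hard. Given a $d$-regular graph and $r=\alpha n$, distinguish whether some $r$-set of vertices has at most $\eta dr$ leaving edges, or every $r$-set has at least $(1-\eta)dr$.

\begin{proposition}\label{prop:hard}
Problem \eqref{eq:card} is NP-hard, even with $y=\one$ and equal edge weights. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate within any constant factor.
\end{proposition}
\begin{proof}
Let $L_0$ be the unweighted Laplacian and $\lambda$ the common weight. Here $q=q_0$ and
\[
f(T)=\min\{\|u\|_2^2+\lambda u'L_0u:u_T=\one\}.
\]
By monotonicity, only sets with $|T|=n-k$ matter.

Let $D$ be the principal submatrix of $L_0$ on the complement of $T$. Then
\[
f(T)=n-\one'(I+\lambda D)^{-1}\one=|T|+\lambda\one'D\one-\lambda^2(D\one)'(I+\lambda D)^{-1}D\one .
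\]
The number $\one'D\one$ counts the edges leaving $T$, and the subtracted term lies in $[0,\lambda^2n^3]$. With $k=n/2$ and $\lambda=1/(2n^3)$, the problem therefore solves minimum bisection, which is NP-hard \cite{GJS}.

For the second claim take $\eta\le1$, $r\ge2$, $k=n-r$ and $\lambda=1/(\eta d)$. In the first case of the hypothesis, the indicator vector of the set shows that $\mathrm{OPT}\le2r$.

In the second case let $|T|=r$, $u_T=\one$ and $Y=\{i:u_i\ge1/2\}$. If $|Y|\ge r/(2\sqrt\eta)$, then $\|u\|_2^2\ge r/(8\sqrt\eta)$. Suppose $Y$ is smaller. Every $r$-set spans at most $\eta dr/2$ edges, so by averaging $Y$ spans at most $\eta d|Y|^2/r\le dr/4$ edges. At least $dr/2$ edges then join $T$ to the complement of $Y$, and $\lambda u'L_0u\ge r/(8\eta)$. Hence the optimal values in the two cases differ by a factor of at least $1/(16\sqrt\eta)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

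For convex submodular losses, the areas under a regularization path give valid inequalities, and a simple rule finds weights for which the inequality is nearly tight. The regularized estimator of \cite{AGH} can therefore be computed to any fixed accuracy in nearly linear time on every graph. The constrained estimator is harder, but it can be approximated within $O(\log k)$ regardless of conditioning.

The results are theoretical: the constants are conservative and we report no experiments. We do not know whether $\log k$ is the right order for \eqref{eq:card}, and the complexity of \eqref{eq:card} on planar grids remains open.

\end{document}
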